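\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\hub}{hub}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Parametrized Douglas-Rachford DC splitting can recover\\ sparse vectors below the convex threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the parametrized inertial Douglas-Rachford algorithm on a nonconvex generalized DC problem with two nonsmooth terms: the minimization of the $\ell^1$ norm minus a Huber function, subject to $m$ noiseless linear measurements of a $k$-sparse vector $\bar x\in\R^N$. The matrix has independent Gaussian or strictly sub-Gaussian entries, the nonzero magnitudes of $\bar x$ lie in a fixed interval $[1,D]$, and $k/N,m/N\to0$. Started at the origin, with a reflection parameter $\alpha\in(1,2)$, a suitable fixed penalty and arbitrary inertial parameters in an explicit interval, the algorithm converges to $\bar x$ with probability tending to one if
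$$m\ge(2+\eps)\,k_*\log(N/k),\qquad k_*=\max_{t>0}\ t^{-2}\sum_{|\bar x_i|\le t}\bar x_i^2\le k.$$
For Gaussian matrices, every convex regularizer invariant under signed permutations needs $(2-o(1))k\log(N/k)$ measurements, and $k/k_*$ can exceed $2\log D$. In the limit of small sparsity ratios, our bound matches the threshold of general first order methods with a dimension-independent number of steps. The restriction $\alpha<2$ cannot be dropped: for $\alpha=2$ and no inertia, the iterates fail to converge already when $k=1$.
\end{abstract}

\section{Introduction}\label{sec1}

Difference of convex (DC) models are used in sparse recovery because they are expected to succeed where convex relaxations fail. The price is that an algorithm may stop at a wrong stationary point, or may not converge at all. Two questions therefore arise for a DC splitting method. Does it converge on a problem that has no hidden convexity? And does it find anything that convex optimization cannot find?

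A generalized DC problem has the form
\begin{equation}\label{gdc}
\min_x\ \{\phi(x)+g(x)-h(x)\},
\end{equation}
where $\phi$ and $g$ are proper, convex and lower semicontinuous, and $h$ is convex with an $L$-Lipschitz gradient. Given $A\in\R^{m\times N}$ and $b=A\bar x$, where $\bar x$ has $k$ nonzero entries, we consider
\begin{equation}\label{model}
\phi=\iota_{\{x:\,Ax=b\}},\qquad g(x)=\lambda\|x\|_1,\qquad h(x)=\lambda\sum_{i=1}^N\hub_\tau(x_i).
\end{equation}
Here $\iota$ denotes the indicator function, and $\hub_\tau(t)$ equals $t^2/(2\tau)$ for $|t|\le\tau$ and $|t|-\tau/2$ otherwise. Thus $g-h$ is the minimax concave penalty of Zhang \cite{Zh}.

The Douglas-Rachford (DR) method for convex problems goes back to Lions and Mercier \cite{LM}, and its three-operator form to Davis and Yin \cite{DY}. In 2022, Chuang, He and Zhang \cite{CHZ} adapted it to \eqref{gdc}. In 2019, Wang and Wang \cite{WW} replaced the reflection $2\prox-\Id$ by $\alpha\prox-\Id$. In 2021, Bian and Zhang \cite{BZ} analyzed this parametrized method for nonconvex problems with a smooth term, and found numerically that $\alpha<2$ performs better than $\alpha=2$. In 2026, Dixit, Gautam and Grad \cite{DGG} combined the parameter $\alpha$ with inertia for \eqref{gdc}, with sparse recovery as the main application. Their proofs need $\phi$ and $g$ to be $\rho$-strongly convex with $2\rho>L$, which makes the whole objective strongly convex.

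Much less is known without such an assumption. The standard nonconvex theory of DR splitting \cite{LP,TP,BZ} requires a smooth proximal term and a small step size. Yurtsever, Mangalick and Sra \cite{YMS} allow two nonsmooth terms and bound the stationarity and feasibility errors. These results do not identify the point that is found. For sparse affine feasibility, Hesse, Luke and Neumann \cite{HLN} proved local convergence of the DR method.

The benchmark for recovery is $\ell^1$ minimization, which needs about $2k\log(N/k)$ Gaussian measurements when $k/N$ is small \cite{DT}. The usual guarantees for nonconvex penalties \cite{Zh,LW,YLHX,HWY} rest on restricted isometry or eigenvalue conditions and do not go below this number. Other methods do. Two-step reweighting gives a strict improvement for certain amplitude distributions \cite{KXAH}, and so does message passing with nonconvex shrinkage \cite{DJM}. For sublinear sparsity, Takeuchi \cite{Ta} determined the threshold at which Bayesian message passing, which uses the distribution of the signal, has asymptotically vanishing error. Morita and Ohzeki \cite{MO} observed that ADMM with an adaptively smoothed nonconvex penalty also improves on $\ell^1$ minimization. We know of no published proof that a DR method with fixed parameters does so.

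In this paper we answer both questions for the algorithm of \cite{DGG}, without modifying it. Define
\begin{equation}\label{kstar}
k_*=\max_{t>0}\ \frac1{t^2}\sum_{i:\,|\bar x_i|\le t}\bar x_i^2 .
\end{equation}
Suppose that the nonzero magnitudes of $\bar x$ lie in a fixed interval $[1,D]$, that $k/N,m/N\to0$, and that $A$ has independent strictly sub-Gaussian entries. Theorem \ref{main} shows that, for $\alpha\in(1,2)$, inertia in an explicit interval, small $\tau$ and large $\lambda$, the iterates started at zero converge to $\bar x$ with probability tending to one as soon as
$$m\ge(2+\eps)k_*\log(N/k).$$
The parameters do not depend on $k$, $m$, $N$ or on how the magnitudes are distributed in $[1,D]$, and no continuation is used. When all magnitudes are equal, $k_*=k$ and there is no gain. When they are geometrically spaced in $[1,D]$ and $k\to\infty$, one has $k_*/k\to(1-D^{-2})/(2\log D)$, which is less than $1/9$ for $D=100$.

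Three further results put this bound in context. For Gaussian matrices, no convex regularizer invariant under signed permutations works below $2k\log(N/k)$, and for $k\to\infty$ neither does the $\ell^1$-$\ell^2$ model tested in \cite{DGG} (Theorem \ref{convex}). A theorem of Montanari and Wu \cite{MW} implies that, at small sparsity ratios, general first order methods with a fixed number of steps cannot improve on $2k_*\log(N/k)$ (Proposition \ref{fom}). Finally, for $\alpha=2$ and no inertia the same iteration does not converge even when $k=1$ (Proposition \ref{alpha2}).

The mechanism is as follows. The $i$-th coordinate of the multiplier grows at a speed proportional to $\bar x_i$ until it reaches $\pm\lambda$. The corresponding variable then becomes nonzero, the concave term cancels the $\ell^1$ force, and the multiplier falls back to a small value. For $\ell^1$ minimization it would have to stay at $\pm\lambda$. Hence the large entries, which are found first, stop disturbing the search for the small ones. The damping $2-\alpha$ keeps this fall from throwing the variable back to zero. The growth stage is familiar from Bregman iterations \cite{ORXYY}, and quantities such as $k_*$ are familiar from successive cancellation \cite{FRG,JB}. Our contribution is to prove that the DR iteration performs this cancellation by itself, and that the errors it makes along the way die out.

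Section \ref{sec2} contains the assumptions and the random matrix estimates. Section \ref{sec3} presents the algorithm and studies a single coordinate. Section \ref{sec4} proves the recovery theorem, and Section \ref{sec5} proves the three negative results.

\section{Preliminaries}\label{sec2}

We write $\|\cdot\|$ for the Euclidean norm and the operator norm. For an index set $U$, the vector $x_U$ is $x$ with the entries outside $U$ set to zero, and $G_U$ is the principal submatrix of a square matrix $G$. The columns of $A$ are $A_j$. We put $t_+=\max\{t,0\}$, $t_-=(-t)_+$, $\soft_\lambda=\prox_{\lambda|\cdot|}$ and $\chi=\hub_\tau'$. Scalar functions act on vectors coordinatewise.

Fix $D\ge1$ and $\eps\in(0,1)$, and let $\eps'=\eps/30$. We consider a sequence of instances with $N\to\infty$, and \emph{with high probability} means with probability tending to one. The assumptions are the following.
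\begin{itemize}
\item[(H1)] The vector $\bar x\in\R^N$ is deterministic, its support $S$ has $k\ge1$ elements, $k/N\to0$, and $1\le|\bar x_i|\le D$ for $i\in S$.
\item[(H2)] The entries of $A$ are independent, have variance $1$, and satisfy $\E e^{sA_{ij}}\le e^{s^2/2}$ for all $s\in\R$.
\item[(H3)] One has $m\ge(2+\eps)k_*\log(N/k)$ and $\delta:=m/N\to0$.
\end{itemize}
Standard Gaussian entries and random signs satisfy (H2). The lower bound $1$ in (H1) is a choice of units. Note that $\max\{1,k/D^2\}\le k_*\le k$.

Let $P$ be the orthogonal projector onto the row space of $A$, and put
$$G=P/\delta,\qquad \sigma=(\log(N/k))^{-1/2}+\sqrt\delta .$$
Then $\sigma\to0$. We use one standard result.

\begin{lemma}[{\cite[Theorem 4.6.1]{Ve}}]\label{vers}
Let $B\in\R^{p\times d}$ have entries as in \textup{(H2)}, and let $u\ge0$. With probability at least $1-2e^{-u^2}$,
$$\|B^TB/p-\Id\|\le C(x+x^2),\qquad x=(\sqrt d+u)/\sqrt p,$$
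where $C$ is an absolute constant.
\end{lemma}

\begin{lemma}\label{random}
Under \textup{(H1)--(H3)} the following statements hold.
\begin{itemize}
\item[(i)] There is $K\ge1$, depending only on $D$, such that with high probability
\begin{equation}\label{rip}
\|(G-\Id)_{S\cup J}\|\le K\sqrt{\sigma+|J|/k}\qquad\text{for all }J\subseteq S^c\text{ with }|J|\le k.
\end{equation}
\item[(ii)] Let $v$ be deterministic and supported in $S$, with $\|v\|^2\le(1+\eps')\lambda^2k_*$. Then
$$\frac1{\sigma k}\,\#\{j\notin S:\ |(Gv)_j|>(1-\eps')\lambda\}\to0\quad\text{in probability.}$$
\end{itemize}
\end{lemma}

\begin{proof}
Put $\ell=\log(N/k)$ and $G^0=A^TA/m$. For $|J|=j\le k$, apply Lemma \ref{vers} to the columns in $S\cup J$ with $u^2=j\log(e^2N/j)+k\sqrt\ell$, the first term being $0$ for $j=0$. There are at most $(eN/j)^j$ such sets, so the total failure probability is at most $4e^{-\sqrt\ell}$. Since $j\log(e^2N/j)\le j\ell+2k$ and $m\ge2k\ell/D^2$, we have $x^2\le CD^2(\ell^{-1/2}+j/k)$. This proves \eqref{rip} for $G^0$.

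Lemma \ref{vers} for $A^T$, with $u=\sqrt m$, gives $\|AA^T/N-\Id\|\le C\sqrt\delta$ with high probability. As $G=A^T(AA^T/N)^{-1}A/m$, it follows that
\begin{equation}\label{GG0}
\|(G-G^0)_{S\cup J}\|\le C\sqrt\delta\,\|G^0_{S\cup J}\|=O(\sqrt\delta)\qquad(|J|\le k).
\end{equation}
This proves (i).

For (ii), condition on the columns in $S$. With high probability $\|Av\|^2\le(1+o(1))m\|v\|^2$. For $j\notin S$ we have $(G^0v)_j=\ip{A_j}{Av}/m$. By (H2), the conditional probability of $|(G^0v)_j|>(1-2\eps')\lambda$ is then at most
$$2\exp\Big(-(1-o(1))\frac{(1-2\eps')^2m}{2(1+\eps')k_*}\Big)\le2e^{-(1+\eps/5)\ell}.$$
The expected number of such $j$ is at most $2ke^{-\eps\ell/5}=o(\sigma k)$. Moreover, by \eqref{GG0}, any set $J\subseteq S^c$ with $|J|\le k$ on which $|((G-G^0)v)_j|>\eps'\lambda$ has $O(\delta k)$ elements. So the total number of these indices is $O(\delta k)=o(\sigma k)$.
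\end{proof}

\begin{lemma}\label{determ}
Assume \eqref{rip} and $\sigma\le\kappa_0:=1/(16K^2)$. Let $0<a\le1$ and $f=a(G-\Id)\bar x$.
\begin{itemize}
\item[(i)] For $w\in\R^N$ and $|J|\le k$, one has $\|(Gw)_{S\cup J}\|^2\le3K\ip{Gw}{w}$.
\item[(ii)] The set $J_0=\{j\notin S:|f_j|>2KD\}$ has at most $\sigma k$ elements, and $\|f_{S\cup J_0}\|^2\le2K^2D^2\sigma k$.
\item[(iii)] There is $C_D$, depending only on $D$, such that for all $w\in\R^N$ and $F\subseteq S^c$ with $|F|\le\kappa_0k$,
$$|\ip fw|\le\tfrac14\ip{Gw}{w}+C_D\big(\sigma k+|F|+\|w_{(S\cup F)^c}\|_1\big).$$
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) holds because $G$ is positive semidefinite and $\|G_{S\cup J}\|\le3K$. For (ii), \eqref{rip} gives $\|f_{S\cup J}\|^2\le K^2D^2(\sigma k+|J|)$. Hence every $J\subseteq J_0$ with $|J|\le k$ satisfies $4|J|\le\sigma k+|J|$, and both claims follow.

For (iii), put $\Lambda=\|w_{(S\cup F)^c}\|_1$ and $t=\lfloor\kappa_0k\rfloor+1$. Let $U$ consist of $S\cup F\cup J_0$ and the positions of the $t-1$ largest entries of $|w|$ outside $S\cup F$. Then $\|(G-\Id)_U\|\le1/2$ and $|U\setminus S|+t\le k$. The vector $w_{U^c}$ has $\ell^1$ norm at most $\Lambda$ and $\ell^\infty$ norm at most $\Lambda/t$. It is therefore a convex combination of $t$-sparse vectors supported in $U^c$ with norm at most $\Lambda/\sqrt t$. By \eqref{rip},
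$$\tfrac12\|w_U\|^2\le\ip{Gw_U}{w}-\ip{Gw_U}{w_{U^c}}\le\Big(\sqrt{\tfrac32\ip{Gw}{w}}+\frac{\sqrt2K\Lambda}{\sqrt{\kappa_0k}}\Big)\|w_U\|.$$
By (ii), $|\ip fw|\le2KD\sqrt{\sigma k+|F|}\,\|w_U\|+2KD\Lambda$. Insert the bound for $\|w_U\|$, and use $\sigma k+|F|\le k$ and Young's inequality.
\end{proof}

\section{Parametrized inertial Douglas-Rachford DC algorithm}\label{sec3}

The following is the parametrized method of \cite[Section 4]{DGG}, started at the origin. We also allow $\theta_n=0$.

\begin{algo}\label{alg}
Choose $\alpha$ and $\{\theta_n\}_n$, and let $x_0=x_1=0$. For $n\ge1$ compute
\begin{align*}
u_n&=x_n+\theta_n(x_n-x_{n-1}),& y_n&=\prox_\phi(u_n),\\
z_n&=\prox_g(\alpha y_n-u_n+\nabla h(y_n)),& x_{n+1}&=u_n+z_n-y_n .
\end{align*}
\end{algo}

\begin{remark}
Problem \eqref{model} cannot be brought under the condition $2\rho>L$ by shifting quadratic terms, as is suggested in \cite[Remark 1]{DGG}. Adding $\frac\rho2\|\cdot\|^2$ to $\phi$ and $g$, and $\rho\|\cdot\|^2$ to $h$, also raises $L$ by $2\rho$.
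\end{remark}

In this section and the next, we assume
\begin{equation}\label{param}
1<\alpha<2,\qquad0\le\theta_n\le\bar\theta<\frac{2-\alpha}{2\alpha-1},\qquad0<\tau\le\frac\mu5,\quad\text{where }\mu=2-\alpha-(2\alpha-1)\bar\theta,
\end{equation}
and $\lambda\ge D$. Put
$$a=2-\alpha,\qquad\gamma=\alpha-1,\qquad\varrho=\gamma(1+2\bar\theta),\qquad\psi(t)=\gamma t+\lambda\chi(t),\qquad M=\gamma+\lambda/\tau .$$
Then $1-\varrho-\bar\theta=\mu>0$, and $\psi$ is odd, nondecreasing and $M$-Lipschitz. Constants $C$ may depend on $\alpha,\bar\theta,D,\eps,\lambda,\tau$.

For a sequence $\{s_n\}_n$ write $\hat s_n=(1+\theta_n)s_{n-1}-\theta_ns_{n-2}$. Set $\theta_0=0$ and $z_n=0$ for $n\le0$, and define
$$e_n=\bar x-z_n,\qquad d_n=(G-\Id)e_n.$$
We first remove the inertia from the multiplier by a change of time. The weights in the proof are those of Attouch and Cabot \cite{AC}.

\begin{lemma}\label{reform}
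There are numbers $\delta_n\in[\delta,\delta/(1-\bar\theta)]$ and vectors $\nu_n$ such that, with
$$t_n=\sum_{0\le l<n}\delta_l,\qquad v_n=\sum_{0\le l<n}\delta_le_l,\qquad p_n=Gv_n,$$
one has for all $n\ge0$
\begin{equation}\label{sys}
z_n=\soft_\lambda\big(p_n+\nu_n+\psi(\hat z_n)\big),\qquad p_{n+1}=p_n+\delta_n(\bar x-z_n+d_n).
\end{equation}
Moreover, with $\vartheta=\max\{\bar\theta,1/2\}$, one has coordinatewise
\begin{equation}\label{nu}
|\nu_n|\le C\delta\sum_{0\le l<n}\vartheta^{n-l}|Ge_l| .
\end{equation}
\end{lemma}

\begin{proof}
Put $r_n=Pe_n$, $q_n=P(\bar x-x_n)$ and $\Delta_n=q_n-q_{n-1}$. Since $\prox_\phi(u)=u+P(\bar x-u)$, we have $y_n-u_n=q_n+\theta_n\Delta_n$ and $x_{n+1}=z_n-q_n-\theta_n\Delta_n$. Hence
$$\Delta_1=0,\qquad\Delta_{n+1}=\theta_n\Delta_n+r_n,\qquad x_{n+1}+q_{n+1}=z_n+r_n.$$
The last identity also holds for $n=-1,0$. Thus $y_n=\hat z_n+\hat r_n$ for $n\ge1$.

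Let $c_n=1+\theta_{n+1}+\theta_{n+1}\theta_{n+2}+\cdots$, so that $c_n=1+\theta_{n+1}c_{n+1}$. Take $\delta_0=\delta$ and $\delta_n=c_n\delta$ for $n\ge1$. The vector $q_n+\theta_nc_n\Delta_n$ equals $r_0$ for $n=1$ and increases by $c_nr_n$ at step $n$. It therefore equals $p_n$. Now \eqref{sys} holds with $\nu_0=0$ and
$$\nu_n=\theta_n(1-c_n)\Delta_n+\psi(\hat z_n+\hat r_n)-\psi(\hat z_n).$$
The bound \eqref{nu} follows from $|\Delta_n|\le\sum_{1\le l<n}\bar\theta^{\,n-1-l}|r_l|$, $r_{-1}=r_0$ and $r_l=\delta Ge_l$.
\end{proof}

Write $\pi_n=p_n+\nu_n$. The first equation in \eqref{sys} says that, coordinatewise,
\begin{equation}\label{omega}
z_n=\pi_n+\gamma\hat z_n-\omega_n,\qquad\omega_n\in\lambda\big(\partial|\cdot|(z_n)-\chi(\hat z_n)\big).
\end{equation}
In particular $|\omega_{n,i}|\le2\lambda$ and $\omega_{n,i}z_{n,i}\ge0$, so $z_{n,i}$ lies between $0$ and $\pi_{n,i}+\gamma\hat z_{n,i}$. Also,
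\begin{equation}\label{active}
z_{n,i}\ne0\quad\Longrightarrow\quad|\pi_{n,i}|+M|\hat z_{n,i}|>\lambda .
\end{equation}

The coordinates in \eqref{sys} interact only through $d_n$ and $\nu_n$. When these are small, the multiplier of a coordinate with true value $\xi\in[1,D]$ follows the curve
\begin{equation}\label{Pi}
\Pi_\xi(t)=\begin{cases}\xi t,&0\le t\le\lambda/\xi,\\ a\xi+(\lambda-a\xi)e^{-(t-\lambda/\xi)/a},&t\ge\lambda/\xi,\end{cases}
\end{equation}
as we show next. We set $\Pi_{-\xi}=-\Pi_\xi$, $\Pi_0=0$ and $\Pi(t)=(\Pi_{\bar x_i}(t))_{i\le N}$.

\begin{lemma}\label{scalar}
Fix $H\ge0$ and $T>0$. Consider one coordinate of \eqref{sys}, with true value $\xi$, on a range $n_-\le n\le n_+$ with $t_{n_+}-t_{n_-}\le T$, and omit its index. Suppose that $|p_{n_-}|,|z_{n_--1}|,|z_{n_--2}|\le H$, and put $\beta=\max|\nu_n|+\sum\delta_n|d_n|$ over the range. On this range:
\begin{itemize}
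\item[(i)] $|p_n|+|z_n|\le C_T(H+|\xi|+\beta)$.
\item[(ii)] If $1\le|\xi|\le D$ and $\beta+\delta$ is small enough in terms of $H$ and $T$, then $\omega_n=0$ whenever $t_n-t_{n_-}\ge3H+2\lambda+2$.
\item[(iii)] If $1\le|\xi|\le D$ and $n_-=0$, then $p_n=\Pi_\xi(t_n)+o(1)$, and $z_n=\Pi_\xi(t_n)/a+o(1)$ for $t_n\ge\lambda+1$. Here $o(1)\to0$ as $\beta+\delta\to0$, uniformly in $n$, $\xi$ and the sequences involved.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{omega},
\begin{equation}\label{contr}
|z_n|\le|p_n|+\beta+\varrho\max\{|z_{n-1}|,|z_{n-2}|\}.
\end{equation}
Hence $|z_n|\le H+(\max_{l\le n}|p_l|+\beta)/(1-\varrho)$, and Gronwall's inequality gives (i).

By symmetry, assume $1\le\xi\le D$. Let $R=\lceil(\beta+\delta)^{-1/2}\rceil$. By (i), the sequences are bounded, so any $O(R)$ consecutive steps take time $o(1)$ and change $p_n$ by $o(1)$.

\emph{Step 1: bounds for $z_n$.} Iterating \eqref{contr} gives $|z_n|\le|p_n|/(1-\varrho)+o(1)$ for $n\ge n_-+R$. Suppose that $n\ge n_-+3R$ and $p_n\le0$. Since $\gamma\bar\theta<1-\varrho$, for $n-R\le l\le n$ we obtain
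$$(z_l)_+\le(\pi_l+\gamma\hat z_l)_+\le\varrho(z_{l-1})_++o(1).$$
Thus $z_n\le o(1)$. The case $p_n\ge0$ is symmetric, so
\begin{equation}\label{sandwich}
-\frac{(p_n)_-}{1-\varrho}-o(1)\le z_n\le\frac{(p_n)_+}{1-\varrho}+o(1)\qquad(n\ge n_-+3R).
\end{equation}

\emph{Step 2: the multiplier becomes positive.} Put $b_0=(1-\varrho)/4$. If $n\ge n_-+3R$ and $p_n\le2b_0$, then \eqref{sandwich} gives $\xi-z_n\ge1/3$. Let $n_1$ be the first index $n\ge n_-+3R$ with $p_n\ge2b_0$. Unless the range ends earlier, $t_{n_1}-t_{n_-}\le3H+3/2+o(1)$. For the same reason, $p_n\ge2b_0-o(1)\ge b_0$ for all $n\ge n_1$.

\emph{Step 3: locking is permanent.} Call an index $n\ge n_1$ \emph{locked} if $\hat z_n\ge\tau$. At such an index $\omega_n=0$ and $z_n=\pi_n+\gamma\hat z_n\ge p_n-o(1)$. By Step 1,
$$\hat z_{n+1}\ge\Big(1+\theta_{n+1}-\frac{\theta_{n+1}}{1-\varrho}\Big)p_n-o(1)\ge\frac{\mu b_0}{1-\varrho}-o(1)=\frac\mu4-o(1)\ge\tau .$$
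So all later indices are locked. On locked indices the recursion for $z_n$ is affine, and it contracts because $\varrho<1$. Thus $z_n=p_n/a+o(1)$ after $R$ locked steps.

\emph{Step 4: locking occurs.} Let $I$ be the interval of unlocked indices $n\ge n_1$. If $l+1\in I$, then $(z_l-\tau)_+\le\frac12(z_{l-1}-\tau)_+$. Hence $z_l\le1/2$ for all but $R+1$ indices of $I$, and
\begin{equation}\label{growth}
p_n-p_l\ge\tfrac12(t_n-t_l)-o(1)\qquad(l\le n\text{ in }I).
\end{equation}

Fix $\zeta>0$. We claim that $I$ does not contain $R$ consecutive indices with $p_l\ge\lambda+\zeta$. On such a stretch $z_l\ge-o(1)$ by \eqref{sandwich}. Since $\psi(t)\ge Mt$ for $t\le\tau$, we also have $z_l\ge\zeta/2+M\hat z_l$. As $M\ge1$,
$$z_{l-1}-z_{l-2}\ge-\frac\zeta{8M}\quad\Longrightarrow\quad z_l\ge\frac{3\zeta}8+Mz_{l-1}\ge z_{l-1}+\frac\zeta4 .$$
Once the condition on the left holds, it persists. So $z_l$ first decreases by at least $\zeta/(8M)$ per step and then increases by at least $\zeta/4$ per step. It is bounded, so both stages have bounded length. Since $R\to\infty$, the claim follows.

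Because $\zeta$ is arbitrary, the claim and \eqref{growth} show that $I$ lasts for a time at most $2\lambda+o(1)$. This proves (ii). They also show that $I$ ends within time $o(1)$ of any of its indices with $p_l\ge\lambda-o(1)$.

For (iii), note that $z_n=0$ until $|\pi_n|$ first exceeds $\lambda$. Up to that moment $p_n=\xi t_n+o(1)$, so it occurs at time $\lambda/\xi+o(1)$. Locking follows within time $o(1)$. By Step 3, after $R$ more steps
$$p_{n+1}=p_n+\delta_n\big(\xi-p_n/a+o(1)+d_n\big).$$
This is a perturbed Euler scheme for $\dot p=\xi-p/a$ with initial value $\lambda+o(1)$, and (iii) follows.
\end{proof}

The next lemma says that a coordinate in $S$ can have $\omega_{n,i}\ne0$ at a late time only if its recent error or its recent disturbance is large.

\begin{lemma}\label{window}
There is $C_1$ such that for every $H\ge\lambda+D$ there is $\beta_0>0$ with the following property. Let $T_0=C_1H$, $\delta\le\beta_0$, $i\in S$ and $t_n\ge T_0$. If $\omega_{n,i}\ne0$, then
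$$\sum_{l:\ t_n-T_0\le t_l\le t_n}\Big(\frac{\delta_le_{l,i}^2}{H^2}+\frac{\delta_ld_{l,i}^2+\nu_{l,i}^2}{\beta_0}\Big)>1 .$$
\end{lemma}

\begin{proof}
Suppose that the sum is at most $1$. For small $\delta$, the first unit of time in the window contains at least $(1-\bar\theta)/(4\delta)$ disjoint triples of consecutive indices. On one of them $|e_{l,i}|\le2H/\sqrt{1-\bar\theta}$. Let $n_-$ be its last index. By \eqref{omega}, the initial values in Lemma \ref{scalar} are at most $H'=CH$, with $C$ independent of $H$. Choose $C_1$ so that $T_0\ge3H'+2\lambda+4$. On the window, $\beta\le\sqrt{\beta_0}+\sqrt{(T_0+1)\beta_0}$. For small $\beta_0$, Lemma \ref{scalar}(ii) gives $\omega_{n,i}=0$.
\end{proof}

\section{Convergence to the sparse vector}\label{sec4}

We first follow the iterates for a bounded time $t_n$, and then control them for all later times by an energy estimate. The quantity $k_*$ enters through the following bound.

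\begin{lemma}\label{normPi}
If $\lambda$ is large enough in terms of $D$ and $\eps$, then $\|\Pi(t)\|^2\le(1+\eps')\lambda^2k_*$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Let $t>0$ and $\zeta=\eps'/3$. Since $|\Pi_\xi(t)|\le|\xi|t$, the entries with $|\bar x_i|\le(1+\zeta)\lambda/t$ contribute at most $(1+\zeta)^2\lambda^2k_*$ by \eqref{kstar}. The other entries satisfy $t-\lambda/|\bar x_i|\ge\zeta\lambda/D$. They contribute at most $D^2k_*(D+\lambda e^{-\zeta\lambda/D})^2$, which is $o(\lambda^2)k_*$ as $\lambda\to\infty$.
\end{proof}

\begin{proposition}\label{track}
Assume \textup{(H1)--(H3)} and \eqref{param}, let $\lambda$ be as in Lemma \ref{normPi}, and fix $T>0$. With high probability the following holds for all admissible $\{\theta_n\}_n$. There is $F\subseteq S^c$ with $|F|\le\sigma k$ such that, uniformly for $t_n\le T$,
$$\supp z_n\subseteq S\cup F,\qquad\|e_n\|=O(\sqrt k),\qquad\|v_n-\Pi(t_n)\|=o(\sqrt k).$$
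Moreover, $\|z_n-\Pi(t_n)/a\|=o(\sqrt k)$ uniformly for $\lambda+1\le t_n\le T$.
\end{proposition}

\begin{proof}
In this proof constants may depend on $T$. Assume \eqref{rip}. Let $n_*$ be the first index at which either $t_{n_*}>T$, or more than $\sigma k$ coordinates outside $S$ have been nonzero in $z_0,\dots,z_{n_*}$. Let $F$ be the set of coordinates outside $S$ that are nonzero in some $z_l$ with $l<n_*$, and put $U=S\cup F$. Then $|F|\le\sigma k$.

\emph{The estimates hold before $n_*$.} For $i\in U$ let
$$\beta_i=\max_{l<n_*}|\nu_{l,i}|+\sum_{l<n_*}\delta_l|d_{l,i}|.$$
We have $\|(G-\Id)_U\|^2\le2K^2\sigma$, and there are $O(1/\delta)$ steps. So \eqref{nu} and the Cauchy-Schwarz inequality give
$$\sum_{i\in U}\beta_i^2\le C(\delta+\sigma)\max_{l<n_*}\|e_l\|^2.$$
By Lemma \ref{scalar}(i), $\max_{l<n_*}|e_{l,i}|\le C(|\bar x_i|+\beta_i)$. Together these bounds yield
$$\max_{l<n_*}\|e_l\|^2\le Ck,\qquad\sum_{i\in U}\beta_i^2\le C\sigma k.$$

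At most $C\sqrt\sigma k$ indices of $S$ have $\beta_i>\sigma^{1/4}$. By Lemma \ref{scalar}(i), these indices and those of $F$ contribute $o(k)$ to the squared norms of $v_n$, $z_n$ and $\Pi(t_n)$. Lemma \ref{scalar}(iii) applies to all other indices of $S$, and $|v_{n,i}-p_{n,i}|\le\beta_i$. This proves the asserted estimates for $n<n_*$. The estimate for $v_n$ extends to $n=n_*$, since one step changes $v_n$ and $\Pi(t_n)$ by $O(\delta\sqrt k)$.

\emph{One has $t_{n_*}>T$.} Suppose not. Choose $J$ with $F\subseteq J\subseteq S^c$ and $|J|=\lfloor\sigma k\rfloor+1\le k$, such that each $j\in J$ is nonzero for the first time at an index $n_j\le n_*$. By \eqref{rip},
$$\|(G-\Id)_{S\cup J}\|^2\le2K^2|J|/k,\qquad\|(d_l)_J\|^2\le C|J|\quad(l<n_*).$$
By \eqref{active}, $|\pi_{n_j,j}|>\lambda$.

Fix $\zeta>0$. Let $s_j$ be the largest multiple of $\zeta$ not exceeding $t_{n_j}$, and let $l_j$ be the first index with $t_{l_j}\ge s_j$. Since $e_{l,j}=0$ for $l<n_j$,
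$$\pi_{n_j,j}=(G\Pi(s_j))_j+\big((G-\Id)(v_{l_j}-\Pi(s_j))\big)_j+\sum_{l_j\le l<n_j}\delta_ld_{l,j}+\nu_{n_j,j}.$$
We sum the squares of the last three terms over $j\in J$. The second term gives $o(|J|)$, because $s_j$ takes at most $T/\zeta+1$ values. The third gives at most $\zeta\sum_{l<n_*}\delta_l\|(d_l)_J\|^2\le C\zeta|J|$. The fourth gives at most $C\delta|J|$, by \eqref{nu} and because $(Ge_l)_j=d_{l,j}$ for $l<n_j$.

Apply Lemmas \ref{random}(ii) and \ref{normPi} at the finitely many multiples of $\zeta$ in $[0,T]$. With high probability, the first term has absolute value at most $(1-\eps')\lambda$ for at least half of the indices in $J$. Hence
$$\tfrac12(\eps'\lambda)^2|J|\le(C\zeta+o(1))|J|,$$
where $C$ does not depend on $\zeta$. For small $\zeta$ this is a contradiction. None of the random events used depends on $\{\theta_n\}_n$.
\end{proof}

Proposition \ref{track} does not imply convergence. A small fraction of the coordinates may still be wrong, and correcting one of them can dislodge others. The proof of the main theorem shows that this process cannot sustain itself.

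\begin{theorem}\label{main}
Fix $D\ge1$, $\eps\in(0,1)$, and $\alpha,\bar\theta,\tau$ as in \eqref{param}. There is $\lambda_0=\lambda_0(\alpha,\bar\theta,D,\eps)$ such that the following holds for every fixed $\lambda\ge\lambda_0$. Under \textup{(H1)--(H3)}, with high probability and simultaneously for all $\{\theta_n\}_n\subseteq[0,\bar\theta]$, Algorithm \ref{alg} applied to \eqref{model} satisfies
$$y_n\to\bar x,\qquad z_n\to\bar x,$$
and $\{x_n\}_n$ and $\{u_n\}_n$ converge to a common limit. Moreover, for every $\eta>0$ there is $T$, depending only on $\eta$ and the fixed parameters, such that with high probability
\begin{equation}\label{rate}
\|z_n-\bar x\|\le\eta\|\bar x\|\qquad\text{for all }n\ge TN/m .
\end{equation}
\end{theorem}

\begin{proof}
Put $c_0=1-\varrho/\sqrt{1-\bar\theta}\in(0,1)$. Choose $\lambda_0\ge\max\{8KD,124C_D/c_0\}$ so large that Lemma \ref{normPi} applies. Four more constants are chosen in this order: a large $H$, which determines $T_0$ and $\beta_0$ in Lemma \ref{window}; a small $\kappa\le\kappa_0/3$; a small $\eta_0$; and a large $T$. Constants $C$ do not depend on $\kappa$, $\eta_0$ or $T$. The terms $o(\cdot)$ refer to $N\to\infty$ with all constants fixed, and are uniform in $n$. We work on the event where \eqref{rip} and Proposition \ref{track} hold.

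\emph{Step 1: the starting index.} Let $n_0$ be the last index with $t_{n_0}\le T$, and put $w_n=v_n-a\bar x$. By \eqref{Pi} and Proposition \ref{track}, for large $T$ we have
\begin{equation}\label{start}
\|w_{n_0}\|^2\le\eta_0k,\qquad\|e_l\|^2\le\frac{\eta_0k}{T_0+1}\quad\text{for }t_{n_0}-T_0\le t_l\le t_{n_0}.
\end{equation}
For $n\ge n_0$ define
$$E_n=\eta_0k+\sum_{n_0\le l<n}\delta_l\|e_l\|^2,\qquad\Omega_n=\sum_{n_0\le l<n}\delta_l\ip{\omega_l}{z_l}\ge0 .$$
By \eqref{start}, $E_n$ bounds the sum of $\delta_l\|e_l\|^2$ over all $l<n$ with $t_l\ge t_{n_0}-T_0$.

Let $F$ be the set from Proposition \ref{track}. Let $F_n$ consist of $F$ and of all $j\notin S$ for which there is $l\in[n_0,n)$ with
\begin{equation}\label{Fn}
z_{l,j}\ne0\qquad\text{and}\qquad\big(|p_{l,j}|\le\lambda/2\ \text{ or }\ |\nu_{l,j}|>\lambda/8\big).
\end{equation}
We prove by induction on $n\ge n_0$ that
\begin{equation}\label{ind}
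|\supp z_l\setminus S|\le\kappa k\quad(l<n),\qquad|F_n|\le2\kappa k .
\end{equation}
This holds for $n=n_0$. Assume it for some $n$.

We record two consequences. First, \eqref{rip} gives
\begin{equation}\label{small}
\|(G-\Id)_{S\cup J}\|\le2K\sqrt\kappa\qquad(|J|\le3\kappa k).
\end{equation}
Second, Lemma \ref{determ}(i) gives $\|(Ge_l)_{S\cup J}\|\le C\|e_l\|$ for $l<n$ and $|J|\le k$. By \eqref{nu}, for arbitrary sets $J_l$ with $|J_l|\le k$,
\begin{equation}\label{nusum}
\sum_{l\le n}\|(\nu_l)_{S\cup J_l}\|^2\le C\delta^2\sum_{0\le l<n}\|e_l\|^2\le C\delta\,(O(k)+E_n)=o(E_n).
\end{equation}

\emph{Step 2: the energy decreases.} Let $V(v)=\frac12\ip{Gv}{v}-a\ip{\bar x}{v}$. By \eqref{omega},
\begin{equation}\label{pe}
p_l-a\bar x=-e_l+\gamma\hat e_l-\nu_l+\omega_l .
\end{equation}
Therefore
\begin{align*}
V(v_{l+1})-V(v_l)={}&\delta_l\big(-\|e_l\|^2+\gamma\ip{\hat e_l}{e_l}-\ip{\omega_l}{z_l}+\ip{\omega_l}{\bar x}\big)\\
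&-\delta_l\ip{\nu_l}{e_l}+\tfrac12\delta_l^2\ip{Ge_l}{e_l}.
\end{align*}
We sum over $n_0\le l<n$. The second line contributes $o(E_n)$ by \eqref{small} and \eqref{nusum}. Since $\delta\le\delta_l\le\delta/(1-\bar\theta)$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{cross}
\gamma\sum_l\delta_l\|\hat e_l\|\|e_l\|\le\frac{\gamma(1+2\bar\theta)}{\sqrt{1-\bar\theta}}E_n=(1-c_0)E_n .
\end{equation}
Next, $\ip{\omega_l}{\bar x}\le2\lambda D\,\#\{i\in S:\omega_{l,i}\ne0\}$, and we bound this number by Lemma \ref{window}. Each index belongs to windows of total weight at most $T_0+1$. So \eqref{small} and \eqref{nusum} give
$$\sum_l\delta_l\ip{\omega_l}{\bar x}\le2\lambda D(T_0+1)\Big(\frac1{H^2}+\frac{4K^2\kappa+o(1)}{\beta_0}\Big)E_n .$$
As $T_0=C_1H$, we can choose $H$ and then $\kappa$ so that this is at most $c_0E_n/4$. We conclude that
\begin{equation}\label{energy}
V(v_n)-V(v_{n_0})+\Omega_n+\tfrac12c_0E_n\le\eta_0k .
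\end{equation}

\emph{Step 3: wrong coordinates consume energy.} Put
$$W_n=\sum_{n_0\le l<n}\delta_l\sum_{j\notin S}|\pi_{l,j}||z_{l,j}|.$$
For $j\notin S$, \eqref{omega} gives $|\pi_{l,j}||z_{l,j}|\le e_{l,j}^2+\gamma|\hat e_{l,j}||e_{l,j}|+\omega_{l,j}z_{l,j}$. Hence $W_n\le2E_n+\Omega_n$ by \eqref{cross}. If $j\notin S\cup F_n$ and $z_{l,j}\ne0$ with $l<n$, then $l\ge n_0$ and $|\pi_{l,j}|>\lambda/3$. Thus
\begin{equation}\label{l1}
\|(w_n)_{(S\cup F_n)^c}\|_1\le3W_n/\lambda\le6(E_n+\Omega_n)/\lambda .
\end{equation}

We now count $F_n$. By \eqref{nusum}, only $o(E_n)$ indices $j$ have $z_{l,j}\ne0$ and $|\nu_{l,j}|>\lambda/8$ for some $l<n$. Take any other $j\in F_n\setminus F$, and omit it from the notation. There is $l_2\in[n_0,n)$ with $z_{l_2}\ne0$ and $|p_{l_2}|\le\lambda/2$. Let $l_0\le l_2$ be the last index with $z_{l_0}\ne0$ and $z_{l_0-1}=z_{l_0-2}=0$. Then $l_0\ge n_0$, and $|p_{l_0}|>7\lambda/8$ by \eqref{active}. On $[l_0,l_2]$ no two consecutive values of $z$ vanish.

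Let $l_1$ be the last index in $[l_0,l_2]$ with $|p_{l_1}|>3\lambda/4$, and let $l_3\le l_2$ be the first later index with $|p_{l_3}|\le\lambda/2$. For $l_1\le l<l_3$ we have $|z_l|\le3|\pi_l||z_l|/\lambda$. Moreover, there is $l'\in\{l+1,l+2\}$ with $l'\le l_2$ and $z_{l'}\ne0$. Since $|\pi_{l'}|\le7\lambda/8$, \eqref{active} gives $M|\hat z_{l'}|>\lambda/8$. Hence $1\le C(|z_{l-1}|+|z_l|+|z_{l+1}|)$. It follows that
$$\frac\lambda4\le\sum_{l_1\le l<l_3}\delta_l(|z_l|+|d_l|)\le\sum_{n_0\le l<n-1}\delta_l\Big(\frac3\lambda|\pi_l||z_l|+C|d_l|\big(|z_{l-1}|+|z_l|+|z_{l+1}|\big)\Big).$$
Sum this over $j$. For each $l$, only coordinates in the supports of $z_{l-1},z_l,z_{l+1}$ contribute to the last term. By \eqref{small}, its total is at most $C\sqrt\kappa E_n$. After decreasing $\kappa$ if necessary, we obtain
\begin{equation}\label{count}
|F_n|\le\frac{12W_n}{\lambda^2}+C\sqrt\kappa E_n+o(E_n)\le\frac{25(E_n+\Omega_n)}{\lambda^2}.
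\end{equation}

\emph{Step 4: the energy is bounded below.} With $f=a(G-\Id)\bar x$ and $Q_n=\ip{Gw_n}{w_n}$, we have
$$V(v_n)-V(a\bar x)=\tfrac12Q_n+\ip f{w_n}.$$
Lemma \ref{determ}(iii), \eqref{l1}, \eqref{count} and $31C_D/\lambda\le c_0/4$ give
$$V(v_n)-V(a\bar x)\ge\tfrac14Q_n-\tfrac14c_0(E_n+\Omega_n)-o(k).$$
The vector $w_{n_0}$ is supported in $S\cup F$, so the same lemma and \eqref{start} give $V(v_{n_0})-V(a\bar x)\le\eta_0k+o(k)$. Combining these bounds with \eqref{energy}, we get
\begin{equation}\label{key}
Q_n+c_0(E_n+\Omega_n)\le12\eta_0k .
\end{equation}
The same estimate holds at all earlier indices $l\ge n_0$.

\emph{Step 5: the induction closes.} By \eqref{count} and \eqref{key}, $|F_n|\le C\eta_0k$. We have $p_l=a\bar x+f+Gw_l$ and $2KD\le\lambda/4$. So Lemma \ref{determ}(i),(ii) and \eqref{key} show, for small $\eta_0$, that
$$\#\{j\notin S:|p_{l,j}|>\lambda/2\}\le C\eta_0k\qquad(n_0\le l\le n).$$
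By \eqref{Fn}, it follows that $|\supp z_l\setminus S|\le C\eta_0k$ for all $l<n$.

If $z_{n,j}\ne0$, then by \eqref{active} either $j$ lies in the support of $z_{n-1}$ or $z_{n-2}$, or $|p_{n,j}|>\lambda/2$, or $|\nu_{n,j}|>\lambda/2$. By \eqref{nusum}, the last case occurs for $o(k)$ indices. Hence $|\supp z_n\setminus S|\le C\eta_0k$ as well. Choose $\eta_0$ so that all these bounds are at most $\kappa k$. Since $F_{n+1}\subseteq F_n\cup(\supp z_n\setminus S)$, \eqref{ind} holds for $n+1$.

\emph{Step 6: convergence.} Now \eqref{key} holds for all $n\ge n_0$, so $\sum_n\|e_n\|^2<+\infty$. Thus $z_n\to\bar x$, $\nu_n\to0$ and $y_n=\hat z_n+P\hat e_n\to\bar x$.

For $j\notin S$ and large $n$, \eqref{active} shows that $z_{n,j}\ne0$ implies $|\pi_{n,j}|\ge\lambda/2$. As $W_n$ is bounded, $v_{n,j}$ converges. For $i\in S$, eventually $\omega_{n,i}=0$, so $(Gv_n)_i\to a\bar x_i$ by \eqref{pe}. Since $G_S$ is invertible, $v_n$ converges, and so does $p_n$. In the notation of the proof of Lemma \ref{reform}, $\Delta_n\to0$ and $x_{n+1}=z_n-p_n+\theta_n(c_n-1)\Delta_n$. Hence $x_n$ converges, and $u_n$ has the same limit.

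Finally, restrict \eqref{pe} to $U_n=S\cup\supp z_n$:
$$e_n=(\gamma\hat e_n-f-Gw_n-\nu_n+\omega_n)_{U_n}.$$
By Lemma \ref{determ}, \eqref{nusum}, \eqref{key} and Step 5, the restrictions of $f$, $Gw_n$ and $\nu_n$ have squared norm at most $C\eta_0k$. By Lemma \ref{window} and the same estimates, $\omega_n$ has at most $C\eta_0k$ nonzero entries in $U_n$. Therefore
$$\|e_n\|\le\varrho\max\{\|e_{n-1}\|,\|e_{n-2}\|\}+C\sqrt{\eta_0k}\qquad(n\ge n_0).$$
With \eqref{start}, this gives $\sup_{n\ge n_0}\|e_n\|^2\le C\eta_0k$. Since $k\le\|\bar x\|^2$ and $n_0\le T/\delta$, \eqref{rate} follows for small $\eta_0$.
\end{proof}

\begin{remark}
Because the conclusion is simultaneous in $\{\theta_n\}_n$, the inertial parameters may be chosen adaptively. They need not be monotone or summable. Every $\bar\theta<1$ is allowed when $\alpha$ is close to $1$. The choice $\theta_n=(n-1)/(2n+2.5)$ from the experiments in \cite{DGG} is covered for $\alpha<5/4$.
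\end{remark}

\section{Lower bounds and the role of the parameter $\alpha$}\label{sec5}

We first show that the gain in Theorem \ref{main} is not available to symmetric convex models, even if they are designed with knowledge of the magnitudes of $\bar x$. For the $\ell^1$ norm this is the classical threshold \cite{DT}, and barriers for general convex penalties in the proportional regime are studied in \cite{CM}. We include a short proof for our setting.

\begin{theorem}\label{convex}
Assume \textup{(H1)}, let $A$ have independent standard Gaussian entries, and let $m\le(2-\eps)k\log(N/k)$. With high probability:
\begin{itemize}
\item[(i)] there is no proper convex function, invariant under signed permutations of the coordinates, whose unique minimizer on $\{x:Ax=b\}$ is $\bar x$;
\item[(ii)] if $k\to\infty$, then $\bar x$ is not a stationary point of $\|x\|_1-\|x\|$ on $\{x:Ax=b\}$.
\end{itemize}
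\end{theorem}

\begin{proof}
Put $\ell=\log(N/k)$. We claim that, with high probability, every nonzero $p$ in the row space of $A$ satisfies
\begin{equation}\label{nocert}
\min_{i\in S}|p_i|<(1-\eps/5)\max_{j\notin S}|p_j| .
\end{equation}
By adding rows, we may assume $m=\lfloor(2-\eps)k\ell\rfloor$. Then $m/k\to\infty$ and $\log(N/m)=(1-o(1))\ell$.

For $q\in\R^m$, let $\Phi(q)$ be the mean of the $m$ largest numbers $|\ip{A_j}{q}|$ with $j\notin S$. This is a seminorm. For a unit vector $q$, its expectation $w$ does not depend on $q$. Splitting $S^c$ into $m$ nearly equal groups and taking the maximum in each shows that $w\ge(1-o(1))\sqrt{2\ell}$. Also, $\Phi(q)$ is an $m^{-1/2}$-Lipschitz function of a standard Gaussian vector. Hence $|\Phi(q)-w|>\zeta w$ has probability at most $2e^{-m\zeta^2w^2/2}$.

Fix $\zeta\le1/3$ and take a $\zeta$-net of the unit sphere with at most $(3/\zeta)^m$ points. Since $w\to\infty$, with high probability $|\Phi-w|\le\zeta w$ on the net. Then $\Phi\le2w$, and consequently $\Phi\ge(1-3\zeta)w$, on the whole sphere. On the other hand, Lemma \ref{vers} gives, for all unit vectors $q$,
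$$\min_{i\in S}|\ip{A_i}{q}|\le(1+o(1))\sqrt{m/k}\le(1+o(1))\sqrt{(2-\eps)\ell}.$$
For small $\zeta$, \eqref{nocert} follows.

Suppose that a function as in (i) exists. Let $\mathcal C$ be the convex hull of the signed permutations of $\bar x$. On $\mathcal C$ the function does not exceed its value at $\bar x$. So the feasible set meets $\mathcal C$ only at the boundary point $\bar x$. As $\mathcal C$ has nonempty interior, separation gives $p\ne0$ in the row space with $\ip px\le\ip p{\bar x}$ on $\mathcal C$. Moving the entry $\bar x_i$ to a position $j\notin S$, with a suitable sign, yields $|p_j|\le|p_i|$. This contradicts \eqref{nocert}.

In (ii), stationarity gives $p\in\partial\|\cdot\|_1(\bar x)-\bar x/\|\bar x\|$ in the row space. Then $|p_i|\ge1-D/\sqrt k$ on $S$ and $|p_j|\le1$ elsewhere, which again contradicts \eqref{nocert}.
\end{proof}

Next we compare with the \emph{general first order methods} of Celentano, Montanari and Wu \cite{CMW}. Such a method performs a number of products with $A/\sqrt m$ and its transpose that does not depend on the dimension. In between, it applies fixed Lipschitz functions coordinatewise to the vectors obtained so far, including $b/\sqrt m$.

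We use the noiseless linear case of \cite[Theorem 3]{MW}, which reads as follows. Let $A$ be standard Gaussian with $m/N\to\delta>0$. Let the entries of $\bar x$ be independent of $A$ and be independent copies of a bounded variable $\Theta$. For an independent standard Gaussian $Z$, put
$$\mathcal M(s)=\E\big(\Theta-\E[\Theta\mid\Theta+sZ]\big)^2,\qquad s_1^2=\frac{\E\Theta^2}\delta,\qquad s_{n+1}^2=\frac{\mathcal M(s_n)}\delta .$$
Then the output $\hat x$ of every general first order method satisfies $\|\hat x-\bar x\|^2/N\ge\inf_n\mathcal M(s_n)-o(1)$ in probability.

Let $X$ be a random variable with $1\le|X|\le D$, and put $c_X=\sup_{t>0}t^{-2}\E[X^2\mathbf 1_{|X|\le t}]$. Let $\Theta$ equal $X$ with probability $\rho$ and $0$ otherwise. By the uniform law of large numbers, $k/N\to\rho$ and $k_*/N\to c_X\rho$.

\begin{proposition}\label{fom}
In this setting, let $\rho$ be small enough in terms of $\eps$ and the law of $X$, and let $\delta\le(2-\eps)c_X\rho\log(1/\rho)$. Then every general first order method satisfies
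$$\|\hat x-\bar x\|^2\ge\frac{c_X}{2D^2}\|\bar x\|^2\qquad\text{with high probability.}$$
\end{proposition}

\begin{proof}
Choose $t\ge1$ with $\E[X^2\mathbf 1_{|X|\le t}]\ge(1-\eps/8)c_Xt^2$, and define $s$ by $t^2=(2-\eps/4)s^2\log(1/\rho)$. Given $Y=\Theta+sZ$, the odds of $\Theta\ne0$ are at most $\frac\rho{1-\rho}e^{Y^2/(2s^2)}$. Conditionally on $0<|\Theta|\le t$, this tends to zero in probability as $\rho\to0$, and hence so does $\E[\Theta\mid Y]$. Therefore
$$\mathcal M(s)\ge(1-o(1))(1-\eps/8)c_X\rho t^2\ge\delta s^2$$
for small $\rho$. The function $\mathcal M$ is nondecreasing and at most $\E\Theta^2$, so $s_n\ge s$ for all $n$. The claim follows from $\E\Theta^2\le\rho D^2$.
\end{proof}

For $\delta<1$, the matrix $(AA^T/N)^{-1}$ can be approximated in operator norm by fixed polynomials in $AA^T/N$. Any fixed number of steps of Algorithm \ref{alg}, with prescribed inertia, is therefore approximated arbitrarily well by a general first order method. Letting $\rho\to0$ slowly, we see that \eqref{rate} fails in general if $2+\eps$ is replaced by $2-\eps$ in (H3).

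We end with the case $\alpha=2$ and $\theta_n=0$, in which Algorithm \ref{alg} is the unrelaxed method of \cite{CHZ}. Theorem \ref{main} covers $k=1$ and $\theta_n=0$ for every $\alpha\in(1,2)$, so the change of behavior below is due to $\alpha$ alone.

\begin{proposition}\label{alpha2}
Assume \textup{(H1)--(H3)} with $k=1$. Let $\alpha=2$ and $\theta_n=0$, and fix $\lambda\ge1$ and $0<\tau\le1/2$. With high probability, the sequence $\{z_n\}_n$ generated by Algorithm \ref{alg} for \eqref{model} is bounded and does not converge.
\end{proposition}

\begin{proof}
Let $S=\{i\}$, and assume by symmetry that $\xi=\bar x_i>0$. By Lemma \ref{random}, with high probability $\delta':=P_{ii}=(1+o(1))\delta$ and $|P_{ji}|\le(1-\eps'/2)\delta'$ for $j\ne i$. The identities in the proof of Lemma \ref{reform} remain valid for $\alpha=2$. As long as the other coordinates of $z_n$ vanish, the $i$-th coordinates satisfy $p_0=z_0=0$, $e_n=\xi-z_n$ and
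$$p_n=p_{n-1}+\delta'e_{n-1},\qquad y_n=z_{n-1}+\delta'e_{n-1},\qquad z_n=\soft_\lambda(p_n+y_n+\lambda\chi(y_n)).$$
We study this scalar system. Write $z_n=p_n+y_n-\omega_n$. Then $|\omega_n|\le2\lambda$, and $z_n$ lies between $0$ and $p_n+y_n$. The complex numbers $Z_n=\sqrt{\delta'}(e_n+p_n)+\mathrm i\sqrt{1-\delta'}\,p_n$ satisfy
\begin{equation}\label{rot}
Z_n=\sqrt{1-\delta'}\,e^{\mathrm i\varphi}Z_{n-1}+\sqrt{\delta'}\,\omega_n,\qquad\varphi=\arcsin\sqrt{\delta'} .
\end{equation}

\emph{Boundedness.} Fix a small $\zeta>0$. We claim that $|Z_n|\le\lambda+3\zeta$ for all $n$. While this holds at $n-1$, we have $|p_n|\le C$ and $|\delta'e_{n-1}|\le C\sqrt\delta$. Call the step $n$ \emph{nonlinear} if $\omega_n\ne0$. At such a step $|y_n|<\tau$ or $y_nz_n\le0$, so $|z_n|\le C$. Consequently $|Z_n|^2=p_n^2+O(\delta)$ and $|Z_n|^2\le(1-\delta')|Z_{n-1}|^2+C\delta$. At all other steps $|Z_n|^2=(1-\delta')|Z_{n-1}|^2$.

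If the claim fails, there is a run of $s\ge c/\delta$ steps, ending at the first violation, on which $|Z_n|\ge\lambda+2\zeta$ and over which $|Z_n|$ increases. At a nonlinear step of this run, $|p_n|\ge\lambda+2\zeta-o(1)$. Say $p_n>0$, the other case being symmetric. Then $p_l\ge\lambda+\zeta$ during the next $c/\sqrt\delta$ steps of the run. During these steps $z_l\ge\min\{0,z_{l-1}+\lambda\}$, and $z_l\ge z_{l-1}+\zeta/2$ once $z_{l-1}\ge0$. So only $O(1)$ of them are nonlinear. The total change of $|Z_n|^2$ over the run is thus at most $-s\delta'\lambda^2+C\delta(1+s\sqrt\delta)<0$, a contradiction.

For $j\ne i$, the argument of $\soft_\lambda$ now has absolute value at most $(1-\eps'/2)(\lambda+3\zeta)+o(1)<\lambda$. So the other coordinates of $z_n$ vanish for all $n$, and the scalar system describes the whole iteration.

\emph{Nonconvergence.} Suppose that $z_n$ converges. Since $p_n$ is bounded, the limit is $\xi$. Then $\omega_n=0$ eventually, and $p_n=z_n-y_n\to0$. Let $n_1$ be the last index with $z_{n_1-1}\le0$. As $z_{n_1}>0$ and $y_{n_1}\le o(1)$, we have $p_{n_1}\ge\lambda-o(1)$. The multiplier does not decrease while $z_n\le\xi$. Hence there is a first $n_2\ge n_1$ with $z_{n_2}>\xi$, and $|Z_{n_2}|\ge\lambda-o(1)$.

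For $n>n_2$ we have $\omega_n=0$ as long as $y_n\ge\tau$. By \eqref{rot}, this cannot last for a full turn, since otherwise $\operatorname{Re}Z_n\ge\lambda/2$ at some step, which forces $z_n<0$. So there is a first $l>n_2$ with $y_l<\tau$, and $n_2+2\le l\le n_2+O(\delta^{-1/2})$. Then $|Z_{l-1}|\ge\lambda-o(1)$ and $0<z_{l-1}<\tau+o(1)$, so $|p_{l-1}|\ge\lambda-o(1)$. Moreover, $p_{l-1}+o(1)=y_l-y_{l-1}<0$. Thus $p_l+y_l\le-\lambda+\tau+o(1)<0$, and $z_l\le0$. This contradicts the choice of $n_1$.
\end{proof}

\begin{remark}
Theorem \ref{main} is asymptotic. We have not estimated how large $N/k$ and $N/m$ must be for given $D$ and $\eps$. The theorem does not cover noisy data, unbounded dynamic range or partial DCT matrices.
\end{remark}

\end{document}
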